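\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,nicefrac,tikz}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\set}[1]{\left\{ #1\right\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\half}{\nicefrac{1}{2}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Stwo}{\Sigma_2^{\mathsf{P}}}
\newcommand{\Stab}{\textsc{Stability}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\title{Stability, Proportionality, and Intractability: \\ A Complexity Classification of $(p,r)$-Stable Committees}
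\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scriven and Kohli introduced $(p,r)$-stability, a family of criteria for multiwinner elections that runs from proportional to majoritarian representation. They asked how hard it is to satisfy, particularly around $(\half,\half)$. We answer this question for every fixed rational pair $(p,r)\in(0,1]^2$. Deciding whether a stable committee exists is $\Stwo$-complete when $p\le r<1$, $\NP$-complete when $r=1$ and $\half<p<1$, and possible in polynomial time otherwise. For $p,r<1$, the boundary of tractability is therefore the line of exact proportionality, and the line itself lies on the hard side. The hardness for $p\le r<1$ holds for complete party list elections with an unbounded number of parties, and intractability persists under approximation. Unless $\PP=\NP$, no polynomial time rule finds a $(\half,\half)$-stable committee in every election that has a $(\half,\nicefrac35)$-stable one. Under the Exponential Time Hypothesis, the same holds with $(p,p)$ and $(p,r)$ in place of these two points, whenever $p\le r<1$.
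\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An electoral system makes promises to groups of voters. A proportional system promises a group a share of the seats equal to its share of the votes, and a system with a majority jackpot promises a large group more than that. When ballots are rankings, the designer must also say which seats count toward a group's share.

\citet{scriven2026} give two answers, each indexed by a vote share $p$ and a seat share $r$. Their \emph{coalitions} criterion protects groups that agree on their top candidates, and they show that it is tractable for all $p$ and $r$. Their \emph{stability} criterion protects every group. It requires that no $p$-fraction of the voters can agree on one unelected candidate, and on more than a $(1-r)$-fraction of the committee, such that all of them prefer that candidate to all of those members. At $(\half,\half)$, for instance, half of the voters cannot unite behind an outsider against a majority of the seats.

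The complexity of stability was known only along the edges of the $(p,r)$-square: for $p=1$, for $p=\nicefrac1n$, and at some points with $r=1$ or $r=\nicefrac1k$, where $n$ is the number of voters and $k$ the number of seats \cite{aziz2017,scriven2026}. The interior holds the criteria that compromise between majoritarian and proportional goals. Determining their complexity, especially around $(\half,\half)$, is the first open problem of \citet{scriven2026}.

We solve this problem for every fixed rational pair $(p,r)$. In the interior, the answer depends only on whether $r<p$. Below the diagonal $r=p$, a stable committee can be found in polynomial time whenever one exists. On and above it, existence is $\Stwo$-complete, even when voters rank party lists. Thus at $(\half,\half)$, no rule that runs in polynomial time with free calls to a SAT solver can satisfy stability, unless the polynomial hierarchy collapses.

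A designer might hope to do better on elections that leave room to spare, by delivering proportionality whenever much more than proportionality is available. We show that this is also intractable. Given an election with a $(p,r)$-stable committee, finding even a $(p,p)$-stable one is $\NP$-hard when $p\le r<e^{p-1}$. Under the Exponential Time Hypothesis it is impossible in polynomial time whenever $p\le r<1$.

The main obstacle is the diagonal itself. If seats were divisible, allotting them to parties in proportion to first preferences would be $(p,p)$-stable for every $p$. A hard instance must therefore draw all of its difficulty from rounding. We start from a cyclic election in which every committee falls short by at least one seat, and we use this shortfall to force all $k$ seats onto a second set of parties, on which we can impose constraints of our choosing.

Section \ref{sec:prelims} fixes notation, and Section \ref{sec:class} states the classification. Section \ref{sec:diagonal} develops the construction, and Section \ref{sec:approx} applies it to approximation and majority jackpots. Section \ref{sec:discussion} discusses the scope of the results. Proofs appear in the Appendices.

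\subsection{Related Works}

\citet{aziz2017} show that strongly Gehrlein stable committees can be found in polynomial time, and that existence is $\NP$-complete for weakly Gehrlein stable committees and for locally stable committees with the Droop quota. \citet{scriven2026} give polynomial time algorithms for $p=1$, for $p=\nicefrac1n$, and for $r=1$ with $p\le\half$. In all these cases a given committee is easy to check, so none of them can be harder than $\NP$.

A separate line of work studies existence. Starting from the Condorcet winning sets of \citet{elkind2015}, it shows that small committees can resist all large groups \cite{charikar2025,jiang2020,song2025}. The closest paper is that of \citet{song2025}, in which each voter compares an outsider with her $t$-th favorite committee member. Their upper bound supplies the existence theorem behind our algorithm, and we add only a short composition argument. Our cyclic election is the product of two cycles used by \citet{charikar2025}, with the parameters of the lower bound of \citet{song2025}.

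Completeness beyond $\NP$ is known for other notions of stability and representation, including the core of additive hedonic games \cite{woeginger2013} and strengthenings of justified representation \cite{ai2026}. Attaching an unsolvable instance to a hard one is a familiar device from hedonic games. Here it needs particular care, since a blocking group may have to contain almost all voters and object to almost all seats, so no gadget can be local. Our approximation results rest on the hardness of maximum coverage \cite{feige1998,feige2004} and of parameterized constraint satisfaction \cite{guruswami2024}. The compression step in the proof of Theorem \ref{thm:eth} is modeled on ideas of \citet{karthik2019}.

\section{Preliminaries}\label{sec:prelims}

An election $E=(C,V,\succ)$ has $m$ candidates and $n$ voters, each with a strict ranking of $C$. A committee is a set $S\subseteq C$ of a given size $k\in\set{2,\dots,m}$.

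\begin{defn}[$(p,r)$-stability \cite{scriven2026}]
A committee $S$ is $(p,r)$-stable if there are no $c\in C\setminus S$ and $S^*\subseteq S$ with $|S^*|>(1-r)k$ such that at least $pn$ voters prefer $c$ to every member of $S^*$.
\end{defn}

We write
\[
b=\floor{(1-r)k}=k-\ceil{rk},
\]
so that a violation requires $|S^*|\ge b+1$. A rule \emph{satisfies} $(p,r)$-stability if it outputs a stable committee whenever one exists. The numbers $p,r\in(0,1]$ are fixed rationals throughout, and constants and degrees of polynomials may depend on them.

\begin{defn}
$\Stab(p,r)$ is the problem of deciding, given $E$ and $k$, whether $E$ has a $(p,r)$-stable committee of size $k$.
\end{defn}

In a \emph{complete party list election}, the candidates are divided into lists of length $k$. Each voter ranks the lists as blocks, and all voters agree on the order within each list. We specify such an election by the voters' rankings of the parties. A \emph{seat vector} $x$ gives each party a non-negative integer number of seats, with total $k$. We write $x(D)$ for the number of seats held by a set $D$ of parties, and $\one_S$ for the vector that gives one seat to each party in $S$.

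\begin{defn}
A party $c$ \emph{$p$-defeats} a set $D\not\ni c$ of parties if at least $pn$ voters prefer $c$ to every member of $D$. A seat vector $x$ is $(p,r)$-stable if $x(D)\le b$ for every $p$-defeated set $D$.
\end{defn}

We omit $p$ when it is clear. Subsets of defeated sets are defeated. The next lemma lets us work with seat vectors in place of committees.

\begin{lem}\label{lem:seats}
In a complete party list election, the seat vector of a $(p,r)$-stable committee is $(p,r)$-stable. Conversely, if $x$ is $(p,r)$-stable, then so is the committee formed by the first $x_c$ candidates of each list $c$.
\end{lem}

The class $\Stwo$ consists of the problems solvable in nondeterministic polynomial time with an $\NP$ oracle. The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, no algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$.

\section{The Complexity of Stability}\label{sec:class}

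Our main result is the following classification, shown in Figure \ref{fig:plane}.

\begin{thm}\label{thm:main}
Fix rationals $p,r\in(0,1]$.
\begin{enumerate}
\item If $r<p$, or $p=1$, or $r=1$ and $p\le\half$, then a polynomial time algorithm finds a $(p,r)$-stable committee or reports that none exists.
\item If $r=1$ and $\half<p<1$, then $\Stab(p,r)$ is $\NP$-complete.
\item If $p\le r<1$, then $\Stab(p,r)$ is $\Stwo$-complete, even for complete party list elections.
\end{enumerate}
\end{thm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\fill[gray!30] (0,0)--(4.5,4.5)--(0,4.5)--cycle;
\draw (0,0) rectangle (4.5,4.5);
\draw[very thick] (0,0)--(4.5,4.5);
\draw[line width=2.5pt] (2.25,4.5)--(4.5,4.5);
\draw[fill=white] (2.25,4.5) circle[radius=2.5pt];
\draw[fill=white] (4.5,4.5) circle[radius=2.5pt];
\fill (2.25,2.25) circle[radius=2.5pt];
\node at (1.4,3.4) {$\Stwo$-complete};
\node at (3.2,1.2) {$\PP$};
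\node[above] at (1.1,4.55) {$\PP$};
\node[above] at (3.4,4.5) {$\NP$-complete};
\node[below right] at (2.25,2.25) {$(\half,\half)$};
\node[below] at (2.25,0) {$\half$};
\node[below] at (4.5,0) {$1$};
\node[left] at (0,2.25) {$\half$};
\node[left] at (0,4.5) {$1$};
\node at (2.25,-0.9) {$p$};
\node at (-1.1,2.25) {$r$};
\end{tikzpicture}
\caption{The complexity of $\Stab(p,r)$. The shaded region includes the diagonal, apart from $(1,1)$, and excludes the line $r=1$.}
\label{fig:plane}
\end{figure}

The cases $p=1$ and $r=1$, $p\le\half$ are Theorem 4 and Proposition 14 of \citet{scriven2026}. The other cases are Propositions \ref{prop:below}, \ref{prop:top}, and \ref{prop:sigma} below. For complete party list elections, Theorem 7 of \citet{scriven2026} makes the whole line $r=1$ tractable. On that domain, $\Stab(p,r)$ is therefore $\Stwo$-complete if $p\le r<1$ and in $\PP$ otherwise.

\subsection{Stability Below the Diagonal}

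Stability composes. If a committee is assembled from disjoint pieces, then the seats that the pieces secure for a group add up. When $r<p$, a theorem of \citet{song2025} supplies suitable pieces of constant size, and these can be found by exhaustive search.

\begin{prop}\label{prop:below}
Let $r<p$. There is a constant $k_1$ such that every election with at least $k\ge k_1$ candidates has a $(p,r)$-stable committee of size $k$. For all $k$, a polynomial time algorithm finds a stable committee or reports that none exists.
\end{prop}

\subsection{Stability when $r=1$}

Draw an arc from $c$ to $s$ when at least $pn$ voters prefer $c$ to $s$. A committee is $(p,1)$-stable exactly when no arc enters it from outside. For $p>\half$, the strongly connected components of this graph need not be totally ordered, and choosing components of total size $k$ becomes a knapsack problem with precedence constraints. \citet{aziz2017} use this connection for weak Gehrlein stability. It extends to every fixed supermajority.

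\begin{prop}\label{prop:top}
For $\half<p<1$, $\Stab(p,1)$ is $\NP$-complete.
\end{prop}

\subsection{Consequences for Rules and Verification}

The output of a rule can be checked with one call to an $\NP$ oracle. Part 3 of Theorem \ref{thm:main} therefore has the following consequence.

\begin{cor}
Let $p\le r<1$. If a rule satisfying $(p,r)$-stability on complete party list elections can be computed in polynomial time with an $\NP$ oracle, then the polynomial hierarchy collapses to $\PP^{\NP}$.
\end{cor}

Checking a given committee is hard on both sides of the diagonal. Below the diagonal, then, stable committees are easy to find and hard to recognize.

\begin{thm}\label{thm:verify}
If $p,r<1$, deciding whether a given committee is $(p,r)$-stable is $\coNP$-complete, even for complete party list elections. If $p=1$ or $r=1$, it is in $\PP$.
\end{thm}

\section{Stability On and Above the Diagonal}\label{sec:diagonal}

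Fix $p\in(0,1)$. Our construction has two ingredients: an election with no stable committee, and a language for describing constraints on committees.

\subsection{The Frame}

Let $\ell=\ceil{2(k+1)/(1-p)}$ and $F=\Z_{k+1}\times\Z_\ell$. The elements of $F$ serve both as parties and as \emph{types} of voters. Type $(i',a')$ ranks the parties $(i,a)$ in increasing lexicographic order of $(i-i',a-a')$, using least non-negative residues. We call this the \emph{frame} for $p$ and $k$.

\begin{lem}\label{lem:frame}
For each $c\in F$ there are an explicit set of types $G_c\subseteq F$ and an explicit set of parties $D_c\subseteq F\setminus\set{c}$ with the following properties.
\begin{enumerate}
\item $|G_c|\ge(p+\nicefrac1\ell)|F|$, and every type in $G_c$ prefers $c$ to all of $D_c$.
\item Every party in $F$ belongs to some $D_c$.
\item For every $y\in\Z_{\ge0}^F$ with $y(F)\le k$, some $c$ has $y(F\setminus D_c)\le\ceil{pk}-1$.
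\end{enumerate}
\end{lem}

With one voter of each type, the frame has no $(p,r)$-stable committee for any $r\ge p$. The lower bound of \citet{song2025} concerns a stronger requirement than stability, so we prove the form that we need.

\subsection{Panels and Guards}

\begin{defn}
A \emph{panel} over a finite set $B$ is a pair $\Pi=(\mathcal N,j)$, where $\mathcal N$ is a list of subsets of $B$ and $1\le j\le|\mathcal N|$. The panel \emph{exposes} $D\subseteq B$ if at least $j$ members of $\mathcal N$ are disjoint from $D$. Given several panels, we call $D$ \emph{exposed} if one of them exposes it.
\end{defn}

\begin{ex}
Let $B$ be the vertex set of a graph, let $\mathcal N$ list its edges, and let $j=\binom K2$ with $K\ge2$. A set of $|B|-K$ vertices is exposed exactly when its complement is a clique. So it is easy to test whether a given set is exposed, and hard to tell whether a large exposed set exists.
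\end{ex}

We build an election in which the members of $B$ are parties and exposed sets are defeated. For each panel we add a copy of the frame, whose parties we call \emph{guards}. A guard for $(\mathcal N,j)$ is preferred to all of $B$ by a bloc that falls $j$ voters short of the quota. The missing votes must come from special voters, one for each $N\in\mathcal N$, who rank $N$ above the guard.

The guards can win seats themselves, and they are nearly everyone's first choices. Lemma \ref{lem:frame} keeps them out. By its third property, a committee cannot rely on guards alone. By its second property, a single seat given to a guard turns a tight constraint on $B$ into a violation.

\begin{prop}[Simulation]\label{prop:sim}
Let $d=\ceil{4/p}$. Given $B$, a nonempty list $\mathcal P$ of panels over $B$, and $k\ge2$ in unary, one can construct in polynomial time a complete party list election whose parties include $B$ and for which the following holds for every $r$ with $b\ge d$.
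\begin{enumerate}
\item For $S\subseteq B$ with $|S|=k$, the vector $\one_S$ is $(p,r)$-stable if and only if no $(b+1)$-subset of $S$ is exposed.
\item Suppose $r\ge p$ and $x$ is $(p,r)$-stable, and let $S=\set{s\in B:x_s>0}$. Then neither $S$ nor any $(b+1)$-subset of $S$ is exposed.
\item If, in addition to the hypotheses of Part 2, every subset of $B$ of size at most $b$ is exposed, then $x=\one_S$.
\end{enumerate}
\end{prop}

\subsection{Encoding Quantified Formulas}

Two panels suffice for $\Stwo$-hardness. The first forces the committee to encode a truth assignment. The second, based on the reduction of \citet{karp1972} from satisfiability to cliques, lets a blocking group encode a response to that assignment.

\begin{prop}\label{prop:sigma}
For $p\le r<1$, $\Stab(p,r)$ is $\Stwo$-complete. Hardness holds for complete party list elections, with $k$ restricted to any fixed residue class.
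\end{prop}

In particular, hardness on the diagonal persists when $rk$ is an integer. At $(\half,\half)$ it holds for both odd and even committee sizes.

\section{Applications to Approximation and Majority Jackpots}\label{sec:approx}

Theorem \ref{thm:main} concerns rules that must succeed whenever success is possible. We now weaken the demand: the rule is promised that a $(p,r')$-stable committee exists, and need only return a $(p,r)$-stable one for some $r\le r'$. Note that $e^{r-1}>r$ for all $r<1$.

\begin{thm}\label{thm:gap}
Fix rationals in $(0,1)$ with $p\le r\le r'<e^{r-1}$. It is $\NP$-hard to distinguish complete party list elections that have a $(p,r')$-stable committee from those that have no $(p,r)$-stable committee. Unless $\PP=\NP$, no polynomial time rule returns a $(p,r)$-stable committee on every election of the first kind.
\end{thm}

For $p=r=\half$, the bound is $e^{-1/2}\approx0.6065$. The jackpots described by \citet{scriven2026} award $\nicefrac{55}{101}$ of the seats in Armenia, $\nicefrac{35}{60}$ in San Marino, and $\nicefrac35$ in the Italian provinces. All three shares are below this bound. So even on elections where every majority can be guaranteed such a jackpot in the sense of stability, it is $\NP$-hard to guarantee every majority half of the seats.

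Under a stronger hypothesis, no promise with $r'<1$ is enough.

\begin{thm}\label{thm:eth}
Assume ETH, and fix rationals $0<p\le r'<1$. No polynomial time algorithm distinguishes complete party list elections that have a $(p,r')$-stable committee from those that have no $(p,p)$-stable committee. Nor does any polynomial time rule return a $(p,p)$-stable committee on every election of the first kind.
\end{thm}

This is sharp, since Proposition \ref{prop:below} attains every fixed $r<p$ on such elections.

In the elections of Proposition \ref{prop:sim}, a single voter can decide whether a group reaches its quota. Strictly above the diagonal, hardness does not depend on such close counts.

\begin{thm}\label{thm:robust}
For all rationals $0<p<r<1$ there is an $\varepsilon>0$ such that it is $\NP$-hard to distinguish complete party list elections that have a $(p-\varepsilon,r+\varepsilon)$-stable committee from those that have no $(p+\varepsilon,r-\varepsilon)$-stable committee.
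\end{thm}

When $r\le p$, the same problem is in $\PP$ for every admissible rational $\varepsilon>0$, by Proposition \ref{prop:below}.

\section{Discussion}\label{sec:discussion}

We classified the complexity of $(p,r)$-stability for all fixed rational $p$ and $r$. For $p,r<1$, a guarantee weaker than proportional can be delivered efficiently, while a proportional or stronger guarantee is $\Stwo$-complete. This separates the two frameworks of \citet{scriven2026}. A majority jackpot is tractable as a promise to solid coalitions, and intractable as a promise to all majorities.

Three limits on scope should be noted. Our hard instances have many parties; with a bounded number of parties, all seat vectors can be tested in polynomial time. The degree of the polynomial in Proposition \ref{prop:below} depends on $p$ and $r$. Finally, the classification does not cover points that move with $k$, such as local stability.

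One question left open is whether Theorem \ref{thm:eth} follows from $\PP\ne\NP$ alone when $r'\ge e^{p-1}$. Our proof in that range uses committees that are very small compared with the number of parties.

\appendix

\section{Proofs for Sections \ref{sec:prelims} and \ref{sec:class}}

\subsection*{Proof of Lemma \ref{lem:seats}}

\begin{proof}
Suppose a committee has seat vector $x$, and a party $c$ defeats a set $D$ with $x(D)>b$. Then $x_c<k$, so $c$ has an unelected candidate. This candidate and the elected members of the parties in $D$ form a violation.

Conversely, suppose the committee formed from the tops of the lists has a violation, consisting of a set $S^*$ and an unelected candidate of a party $c$. Every voter ranks this candidate below the elected members of its own list, so $S^*$ contains no member of $c$. The parties that meet $S^*$ thus form a set $D$ that $c$ defeats, and $x(D)\ge|S^*|>b$.
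\end{proof}

\subsection*{Proof of Proposition \ref{prop:below}}

A set $T$ of candidates is \emph{$(t,\alpha)$-undominated} if, for each $c\notin T$, at most $\alpha n$ voters rank fewer than $t$ members of $T$ above $c$.

\begin{lem}[\citet{song2025}, Theorem 2]\label{lem:song}
There is a function $\delta$ with $\delta(t)>1$ and $\delta(t)\to1$ as $t\to\infty$ such that the following holds. For every integer $t\ge2$ and every $\alpha\in(0,1]$, each election with at least $\floor{\delta(t)t/\alpha}$ candidates has a $(t,\alpha)$-undominated set of that size.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:below}]
Fix a rational $\alpha\in(r,p)$ and an integer $t_0\ge2$ with $\alpha/\delta(t_0)>r$. Let $k_0=\floor{\delta(t_0)t_0/\alpha}$. Then $t_0/k_0>r$, so there is a constant $k_1$ with $t_0\floor{k/k_0}\ge rk$ for all $k\ge k_1$.

If $k<k_1$, test every committee $S$ against every $c\notin S$ and every $S^*\subseteq S$. This takes polynomial time.

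If $k\ge k_1$, perform $\floor{k/k_0}$ rounds. In round $i$, restrict the election to the candidates not yet chosen, and find a $(t_0,\alpha)$-undominated set $T_i$ of size $k_0$ by exhaustive search. At least $k_0$ candidates remain because $m\ge k$, so Lemma \ref{lem:song} applies. Extend the union of the sets $T_i$ arbitrarily to a committee $S$ of size $k$.

Suppose at least $pn$ voters prefer $c\notin S$ to all of $S^*\subseteq S$. The candidate $c$ was available in every round. Since $pn>\alpha n$, for each $i$ one of these voters ranks at least $t_0$ members of $T_i$ above $c$, and those members lie outside $S^*$. The sets $T_i$ are disjoint, so $|S^*|\le k-t_0\floor{k/k_0}\le(1-r)k$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:top}}

\begin{proof}
Membership in $\NP$ follows from the description by arcs. For hardness, consider a graph with vertex set $W$ and edge set $L$, and a target clique size $K\ge2$. We may assume $|L|\ge\binom K2$. Let
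\[
a=\max\set{|L|+1,\ceil{1/(1-p)}},\qquad I=4|L|.
\]
Choose a multiple $n$ of $2a$, of polynomial size, such that $pn$ is an even integer, $(1-p)n\ge I$, and $(1-p)n+2<pn$.

We first construct $n$ rankings of $W\cup L$. For each vertex $u$ and incident edge $e$, take two copies of each of the rankings
\[
u\succ e\succ\sigma\qquad\text{and}\qquad\bar\sigma\succ u\succ e,
\]
where $\sigma$ orders the other objects and $\bar\sigma$ is its reverse, as in \citet{mcgarvey1953}. These $2I$ voters split evenly on every pair, except that $I+2$ of them prefer a vertex to any given incident edge.

Add $pn-I-2$ voters who rank $W$ above $L$, and $(1-p)n-I+2$ voters who rank $L$ above $W$. Both numbers are even and positive. In each of these two groups, half of the voters use fixed orders within $W$ and within $L$, and half use the reverse orders.

Now the voters split evenly between any two vertices and between any two edges. A vertex is preferred to an edge by $pn$ voters if they are incident, and by $pn-2$ voters otherwise. An edge is preferred to a vertex by at most $(1-p)n+2<pn$ voters.

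Finally, replace each vertex by a block of $a$ consecutively ranked candidates, with each of the $a$ cyclic shifts of the block used by $n/a$ voters. Each candidate in a block is preferred to its cyclic successor by $(1-\nicefrac1a)n\ge pn$ voters, so each block is strongly connected. The only arcs not within a block run from a block to the edges incident to its vertex.

A committee is therefore $(p,1)$-stable exactly when it consists of the blocks of some $i$ vertices and some $j$ edges among those vertices. Let $k=aK+\binom K2$. Since $j$ and $\binom K2$ are less than $a$, the equation $ai+j=k$ holds exactly when $i=K$ and $j=\binom K2$. Hence a stable committee exists if and only if the graph has a $K$-clique.
\end{proof}

Theorem \ref{thm:verify} uses the construction of Section \ref{sec:diagonal}, and we prove it at the end of the next appendix.

\section{Proofs for Section \ref{sec:diagonal}}

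\subsection*{Proof of Lemma \ref{lem:frame}}

\begin{proof}
Let $t=\ceil{pk}$, so $1\le t\le k$. We call $\set{i}\times\Z_\ell$ \emph{column} $i$. For $c=(i,a)$, define
\begin{align*}
G_c&=\set{(i',a'): i-i'\in\set{0,\dots,t},\ a'\ne a+1},\\
D_c&=\set{(i,a+1)}\cup\set{(i'',a''): i''-i\in\set{1,\dots,k-t}}.
\end{align*}
Part 2 holds because $(i,a)\in D_{(i,a-1)}$.

For Part 1, let $(i',a')\in G_c$. If $i''-i\in\set{1,\dots,k-t}$, then the residues of $i''-i$ and $i-i'$ sum to at most $k$. So the residue of $i''-i'$ exceeds that of $i-i'$, and the type prefers column $i$ to column $i''$. It also prefers $(i,a)$ to $(i,a+1)$, since $a'\ne a+1$. Moreover,
\[
\frac{|G_c|}{|F|}=\frac{t+1}{k+1}\left(1-\frac1\ell\right)\ge\frac{pk+1}{k+1}-\frac1\ell=p+\frac{1-p}{k+1}-\frac1\ell\ge p+\frac1\ell.
\]

For Part 3, suppose that $y(F\setminus D_c)\ge t$ for every $c$. Let $Y_i$ be the number of seats in column $i$. The set $F\setminus D_{(i,a)}$ consists of the columns $i-t,\dots,i$ with the party $(i,a+1)$ removed. If $Y_i=0$, it follows that
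\[
Y_{i-t}+\dots+Y_{i-1}\ge t.
\]
If $Y_i>0$, choose $a$ so that $(i,a+1)$ holds a seat. Then
\[
Y_{i-t}+\dots+Y_i\ge t+1.
\]
Thus every column begins a nonempty run of consecutive columns that holds at least one seat per column on average. Lay such runs end to end around the cycle until a starting column repeats. The runs between the two occurrences cover every column the same positive number of times. Hence $y(F)\ge k+1$, a contradiction.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:sim}}

We need a small family of rankings in which no party often beats $d$ others at once. The standard construction of limited independence provides one.

\begin{lem}\label{lem:scramble}
For fixed $d$ and any finite set $B$, one can construct in polynomial time a list $\mathcal L$ of rankings of $B$ with the following property. For every $s\in B$ and $D\subseteq B\setminus\set{s}$ with $|D|\ge d$, at most a $2/(d+1)$ fraction of the rankings place $s$ above all of $D$.
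\end{lem}

\begin{proof}
Let $q$ be the least prime with $q\ge\max\set{|B|,d+1}$, and identify $B$ with a subset of $\Z_q$. For each polynomial of degree at most $d$ over $\Z_q$, rank $B$ by decreasing value in $\set{0,\dots,q-1}$, breaking ties arbitrarily. The values of a uniformly random such polynomial at $d+1$ distinct points are independent and uniform. So the value at $s$ is at least the values at $d$ given other points with probability
\[
\frac1q\sum_{i=1}^q\left(\frac iq\right)^d\le\frac1{d+1}+\frac1q\le\frac2{d+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sim}]
Let $F$ be the frame for $p$ and $k$, and let $\mathcal L$ be given by Lemma \ref{lem:scramble}. The parties are $B$ and the set of guards $\Gamma=F\times\mathcal P$.

\medskip
\noindent\textbf{Panel voters.} For each guard $g=(c,\Pi)$ with $\Pi=(\mathcal N,j)$, and each $N\in\mathcal N$, create a voter with the ranking
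\[
N\succ g\succ B\setminus N\succ\Gamma\setminus\set{g},
\]
ordered arbitrarily within each set. We call these the \emph{panel voters of $g$}. Let $n_1$ be the total number of panel voters.

\medskip
\noindent\textbf{Regular voters.} Let $n_0$ be the least multiple of $|F|\cdot|\mathcal L|$ with $n_0\ge n_1\max\set{\ell,2/p}$, and let $n=n_0+n_1$. Create $n_0$ regular voters. Each has a type in $F$ and a ranking in $\mathcal L$, and all combinations occur equally often.

For each guard $g=(c,\Pi)$ with $\Pi=(\mathcal N,j)$, designate exactly $\ceil{pn}-j$ regular voters with types in $G_c$ as the \emph{backers} of $g$. A voter may back many guards. This is possible because $j\le n_1\le pn$ and, by Lemma \ref{lem:frame},
\[
\ceil{pn}-j\le pn\le pn_0+n_1\le(p+\nicefrac1\ell)n_0\le\frac{|G_c|}{|F|}\,n_0.
\]
A regular voter has the ranking
\[
\text{guards she backs}\ \succ\ B\ \succ\ \text{other guards}.
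\]
She orders the guards she backs by her type's ranking of their first coordinates, breaking ties arbitrarily. She orders $B$ by her ranking in $\mathcal L$, and the other guards arbitrarily. Since $|F|=O(k^2)$, the construction takes polynomial time.

\medskip
\noindent\textbf{Claim A.} \emph{If $\Pi$ exposes $D\subseteq B$, then for every $c\in F$ the guard $g=(c,\Pi)$ defeats $D\cup(D_c\times\mathcal P)$.}

A backer of $g$ prefers it to all of $B$ and to every guard she does not back. Her type lies in $G_c$, so she also prefers it to the guards in $D_c\times\mathcal P$ that she does back. In addition, at least $j$ panel voters of $g$ have $N\cap D=\emptyset$, and they prefer $g$ to all of $D$ and to every other guard. This gives $\ceil{pn}$ voters in total.

\medskip
\noindent\textbf{Claim B.} \emph{If $D\subseteq B$ is defeated and $|D|\ge d$, then $D$ is exposed.}

A party in $B\setminus D$ is preferred to all of $D$ by at most
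\[
\frac{2n_0}{d+1}+n_1<\frac{pn_0}{2}+\frac{pn_0}{2}\le pn
\]
voters. So $D$ is defeated by a guard $g=(c,\Pi)$, say with $\Pi=(\mathcal N,j)$. The only voters who prefer $g$ to any party in $B$ are its $\ceil{pn}-j$ backers and its own panel voters. At least $j$ of those panel voters must therefore prefer $g$ to all of $D$. Their sets $N$ are disjoint from $D$, so $\Pi$ exposes $D$.

\medskip
\noindent\textbf{Part 1.} The vector $\one_S$ is unstable exactly when some $(b+1)$-subset of $S$ is defeated. Since $b+1\ge d$, Claims A and B show that such a subset is defeated exactly when it is exposed.

\medskip
\noindent\textbf{Part 2.} An exposed $(b+1)$-subset of $S$ would be defeated and would hold more than $b$ seats. Now suppose $S$ itself is exposed. Define $y_c=x(\set{c}\times\mathcal P)$ for $c\in F$, and choose $c$ as in Part 3 of Lemma \ref{lem:frame}. By Claim A, the set $S\cup(D_c\times\mathcal P)$ is defeated. The number of seats it holds is
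\[
k-y(F\setminus D_c)\ge k-\ceil{pk}+1\ge k-\ceil{rk}+1=b+1,
\]
which contradicts stability.

\medskip
\noindent\textbf{Part 3.} Since $S$ is not exposed, $|S|>b$. Let $D$ be any $b$-subset of $S$. It is exposed, so Claim A and stability give
\[
x(D)+x(D_c\times\mathcal P)\le b\qquad\text{for every }c\in F.
\]
Each party in $D$ has at least one seat. Hence each has exactly one, and $x(D_c\times\mathcal P)=0$. Since $b\ge1$, every member of $S$ lies in such a set $D$. By Part 2 of Lemma \ref{lem:frame}, every guard lies in some $D_c\times\mathcal P$. Thus $x=\one_S$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:sigma}}

\begin{proof}
A violation $(c,S^*)$ can be checked in polynomial time, so the problem lies in $\Stwo$.

For hardness, let $\varphi(X,Y)$ be a 3-CNF formula with $K\ge2$ clauses. It is $\Stwo$-complete to decide whether some assignment $\alpha$ to $X$ makes $\varphi(\alpha,Y)$ unsatisfiable \cite{stockmeyer1976}. Choose $k$ so that
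\[
k-b\ge K+1\qquad\text{and}\qquad b\ge|X|+2K+d.
\]
Since $0<r<1$, every $k$ above a constant multiple of $|X|+K$ qualifies. So $k$ can be taken of linear size in any fixed residue class.

The set $B$ is the union of $k$ disjoint \emph{cells}:
\begin{itemize}
\item a cell $\set{z,\bar z}$ of two literals for each variable $z\in X$;
\item a singleton cell for each of the $3K$ occurrences of literals in the clauses; and
\item $k-|X|-3K$ singleton cells of \emph{fillers}.
\end{itemize}
There are at least $k-b-K$ fillers. Fix a set $Q$ of exactly $k-b-K-1$ of them.

\medskip
\noindent\textbf{The first panel.} Let $\Pi_1$ list the $k$ cells, with $j=k-b$. It exposes exactly the sets that meet at most $b$ cells, including all sets of size at most $b$. A $k$-subset of $B$ with two members in one cell has a $(b+1)$-subset that contains both, and this subset is exposed. The remaining $k$-subsets have one member in each cell, and $\Pi_1$ exposes none of their $(b+1)$-subsets. They are the sets $S_\alpha$ that consist of all occurrences, all fillers, and the literals made true by an assignment $\alpha$ to $X$.

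\medskip
\noindent\textbf{The second panel.} Form a graph on the occurrences, joining two of them if they lie in different clauses and their literals are not complementary. For an edge $e$, let $N_e$ consist of
\begin{itemize}
\item the set $Q$;
\item the two endpoints of $e$; and
\item the literal $\bar\lambda$, for each endpoint that is an occurrence of a literal $\lambda$ over $X$.
\end{itemize}
Let $\Pi_2$ list the sets $N_e$, with $j=\binom K2$. If the graph has fewer than $\binom K2$ edges, then $\varphi$ is unsatisfiable and we omit $\Pi_2$; the equivalence \eqref{eq:key} below then holds trivially.

The set $S_\alpha$ has a $(b+1)$-subset exposed by $\Pi_2$ exactly when there are $\binom K2$ edges whose sets $N_e$ together contain at most $k-b-1=|Q|+K$ members of $S_\alpha$. Any $\binom K2$ edges have at least $K$ endpoints, with equality only if they form a $K$-clique. Since $S_\alpha$ contains $Q$ and all occurrences, the condition says that there is a $K$-clique containing no occurrence of a literal that $\alpha$ makes false. Such a clique selects one literal from each clause, consistently with the other selections and with $\alpha$. So it exists if and only if $\varphi(\alpha,Y)$ is satisfiable.

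\medskip
\noindent\textbf{The election.} Apply Proposition \ref{prop:sim} to these panels. By Part 1,
\begin{equation}\label{eq:key}
\one_{S_\alpha}\text{ is $(p,r)$-stable}\iff\varphi(\alpha,Y)\text{ is unsatisfiable}.
\end{equation}
Since $r\ge p$, Part 3 shows that every stable seat vector equals $\one_S$ for some $k$-subset $S$ of $B$. By Part 1 and the analysis of $\Pi_1$, we have $S=S_\alpha$ for some $\alpha$. By Lemma \ref{lem:seats}, a stable committee therefore exists if and only if some $\alpha$ makes $\varphi(\alpha,Y)$ unsatisfiable.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:verify}}

\begin{proof}
If $r=1$, it suffices to test singleton sets $S^*$. If $p=1$, it suffices to count, for each outsider, the committee members that all voters rank below it.

For $p,r<1$, membership in $\coNP$ is clear. The derivation of \eqref{eq:key} did not use $r\ge p$. Apply it with $X=\emptyset$, so that $|B|=k$. By Lemma \ref{lem:seats}, the committee formed by the first candidate of each party in $B$ is stable if and only if $\varphi$ is unsatisfiable.
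\end{proof}

\section{Proofs for Section \ref{sec:approx}}

We use two known hardness results. For a family $D$ of subsets of a finite set $U$, let $\cov(D)$ be the fraction of $U$ that $D$ covers.

\begin{lem}[\citet{feige1998}, in the form given by \citet{feige2004}]\label{lem:cover}
For every $\delta>0$ it is $\NP$-hard, given a family $B$ of subsets of $U$ and an integer $k\le|U|$, to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: Some $k$ members of $B$, each of size $|U|/k$, partition $U$.
\item[] \textsc{No}: Every $D\subseteq B$ with $|D|\le k$ has $\cov(D)\le1-(1-\nicefrac1k)^{|D|}+\delta$.
\end{itemize}
\end{lem}

Instances with bounded $k$ can be solved by exhaustive search, so we may assume that $k$ exceeds any given constant.

A \emph{binary constraint system} has variables that range over an alphabet $A$, and constraints that each list the allowed values of two variables. Let $\kappa$ be the total number of variables and constraints.

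\begin{lem}[\citet{guruswami2024}]\label{lem:pih}
Assume ETH. There is an $\eta>0$ such that, for every computable function $f$, no algorithm running in time $f(\kappa)|A|^{O(1)}$ distinguishes satisfiable binary constraint systems from those in which every assignment violates at least an $\eta$ fraction of the constraints.
\end{lem}

\subsection*{Proof of Theorem \ref{thm:gap}}

\begin{proof}
Choose $\delta>0$ with $r'+2\delta<e^{r-1}$, and take an instance from Lemma \ref{lem:cover}. Let $b=\floor{(1-r)k}$ and $b'=\floor{(1-r')k}$. As $k\to\infty$, we have $(1-\nicefrac1k)^{b+1}\to e^{r-1}$. So we may assume
\[
(1-\nicefrac1k)^{b+1}\ge r'+\delta\qquad\text{and}\qquad b\ge b'\ge d.
\]
Use a single panel, which lists the set $\set{s\in B:u\in s}$ for each $u\in U$ and has $j=\ceil{r'|U|}$. It exposes $D$ exactly when $\cov(D)\le1-r'$. Build the election of Proposition \ref{prop:sim}.

In the \textsc{Yes} case, let $S$ be the partition. Each $(b'+1)$-subset of $S$ covers a fraction $(b'+1)/k>1-r'$ of $U$, so it is not exposed. By Part 1, $\one_S$ is $(p,r')$-stable.

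In the \textsc{No} case, every $D\subseteq B$ with $|D|\le b+1$ is exposed, since $b+1\le k$. Given a seat vector $x$, let $S=\set{s\in B:x_s>0}$, and let $D_x$ be any subset of $S$ of size $\min\set{|S|,b+1}$. By Part 2, $D_x$ is not exposed if $x$ is $(p,r)$-stable. Hence no $(p,r)$-stable committee exists.

Finally, suppose a polynomial time rule as in the statement exists. Run it, and test whether $D_x$ is exposed for the seat vector $x$ of its output. This set is unexposed in the \textsc{Yes} case and exposed in the \textsc{No} case, so $\PP=\NP$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:eth}}

\begin{proof}
Take a constraint system from Lemma \ref{lem:pih}, with $M\ge2$ constraints and $|A|\ge2$. Fix a constant $h$ with
\[
(1-\eta)^h\le1-r'\qquad\text{and}\qquad(1-r')2^h\ge d,
\]
and let $k=M^h$. A \emph{patch} is an ordered $h$-tuple of constraints, together with an assignment to their variables that satisfies all of them. Let $B$ be the set of patches, so $|B|\le k|A|^{2h}$. An assignment to all variables that satisfies a $\theta$ fraction of the constraints agrees with exactly $\theta^hk$ patches.

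\medskip
\noindent\textbf{Sketches.} Encode $A$ by binary strings of length $\sigma=\ceil{\log_2|A|}$, and let $w=2hk$. A \emph{projection} $\pi:A\to\set{0,1}^w$ reads a fixed sequence of $w$ coordinates, with repetition allowed. There are at most $\sigma^w\le w!\,e^\sigma$ projections. Any set of at most $w$ symbols is mapped injectively by some projection: as long as two of the symbols have not been separated, add a coordinate on which they differ. Each addition increases the number of classes, so at most $w-1$ are needed.

The \emph{$\pi$-sketch} of a patch keeps its tuple of constraints and applies $\pi$ to its values. There are at most $k2^{2hw}$ possible sketches. Call a set $W$ of possible sketches \emph{light} if every map from the variables to $\set{0,1}^w$ agrees with at most $(1-r')k$ members of $W$. The light sets can be listed in time that depends only on $\kappa$.

For each projection $\pi$ and each light set $W$, create a panel with $j=1$ whose only member is the set of patches with $\pi$-sketch outside $W$. Then $D\subseteq B$ is exposed exactly when, for some $\pi$, the $\pi$-sketches of its members form a light set. The list of panels is nonempty because the empty set is light. Build the election of Proposition \ref{prop:sim}. The total time is $f(\kappa)|A|^{O(1)}$ for a computable function $f$.

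\medskip
\noindent\textbf{Satisfiable systems.} Let $S$ consist of the $k$ patches that agree with a satisfying assignment $\alpha$. For any $\pi$, their sketches are distinct, since their tuples are distinct, and all of them agree with $\pi\circ\alpha$. So every exposed subset of $S$ has size at most $(1-r')k$. By Part 1 of Proposition \ref{prop:sim}, $\one_S$ is $(p,r')$-stable.

\medskip
\noindent\textbf{Systems far from satisfiable.} We show that every $D\subseteq B$ with $|D|\le k$ is exposed. The patches in $D$ use a set $A_D$ of at most $w$ symbols. Choose $\pi$ injective on $A_D$, and let $W$ be the set of $\pi$-sketches of $D$.

Let $\beta$ be any map from the variables to $\set{0,1}^w$. Define $\alpha(z)$ to be the symbol in $A_D$ with projection $\beta(z)$ if there is one, and arbitrarily otherwise. Every patch in $D$ whose sketch agrees with $\beta$ agrees with $\alpha$. But $\alpha$ agrees with at most $(1-\eta)^hk\le(1-r')k$ patches. So $W$ is light and $D$ is exposed. By Part 2 of Proposition \ref{prop:sim} with $r=p$, no $(p,p)$-stable committee exists.

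\medskip
A polynomial time algorithm that distinguishes the two kinds of election would thus contradict Lemma \ref{lem:pih}. So would a rule as in the statement. The set of parties in $B$ to which it gives seats is unexposed in the first case and exposed in the second, and we can test which holds.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:robust}}

\begin{proof}
We modify the construction so that a constant fraction of the electorate plays the role of the panel.

\medskip
\noindent\textbf{Constants.} Let $d=\ceil{4/p}$, and choose a rational $\gamma$ with $1-e^{r-1}<\gamma<1-r$. Choose $\lambda\le p/4$, the reciprocal of a positive integer, so small that $\rho=p/(1-\lambda\gamma)$ is less than $r$. Then choose a rational $\varepsilon>0$ with $\varepsilon<p/4$, $\rho<r-\varepsilon$, $r+\varepsilon<1$, and
\begin{align}
\rho\bigl(1-\lambda(1-r-\varepsilon)\bigr)&<p-\varepsilon,\label{eq:yes}\\
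\rho\bigl(1-\lambda(1-e^{r-\varepsilon-1}+2\varepsilon)\bigr)&>p+\varepsilon.\label{eq:no}
\end{align}
This is possible because both inequalities hold strictly at $\varepsilon=0$.

\medskip
\noindent\textbf{The election.} Take an instance from Lemma \ref{lem:cover} with $\delta=\varepsilon$ and $k$ large. Let $F$ be the frame for $\rho$ and $k$, and let $\mathcal L$ be given by Lemma \ref{lem:scramble}. The parties are $B\cup F$.

Let $T$ contain the same number of copies of each type in $F$, where this number is the denominator of $\rho$. For each $c\in F$, designate exactly $\rho|T|$ members of $T$ with types in $G_c$ as backers of $c$. Create one voter for each tuple
\[
(\tau,u,i,\sigma)\in T\times U\times\set{1,\dots,1/\lambda}\times\mathcal L.
\]
Let $N=\set{s\in B:u\in s}$ if $i=1$, and $N=\emptyset$ otherwise. The voter's ranking is
\[
N\ \succ\ \text{parties of $F$ that $\tau$ backs}\ \succ\ B\setminus N\ \succ\ \text{other parties of $F$}.
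\]
The second set is ordered by the type of $\tau$, the third by $\sigma$, and the others arbitrarily.

For $c\in F$ and $D\subseteq B$, the voters who back $c$ and have $N\cap D=\emptyset$ form a fraction
\begin{equation}\label{eq:share}
\rho\bigl(1-\lambda\cov(D)\bigr)
\end{equation}
of the electorate. They prefer $c$ to all of $D\cup D_c$. If $D$ is nonempty, no other voter prefers $c$ to all of $D$. If $|D|\ge d$, a party in $B\setminus D$ is preferred to all of $D$ by a fraction of at most $\lambda+2/(d+1)<3p/4<p-\varepsilon$.

\medskip
\noindent\textbf{The \textsc{Yes} case.} Let $S$ be the partition, and let $D\subseteq S$ with $|D|>(1-r-\varepsilon)k$. Then $\cov(D)>1-r-\varepsilon$, and $|D|\ge d$ since $k$ is large. No party in $B$ can $(p-\varepsilon)$-defeat $D$, and by \eqref{eq:yes} and \eqref{eq:share}, neither can a party in $F$. So $\one_S$ is $(p-\varepsilon,r+\varepsilon)$-stable.

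\medskip
\noindent\textbf{The \textsc{No} case.} Let $b^*=\floor{(1-r+\varepsilon)k}$. Since $k$ is large, every $D\subseteq B$ with $|D|\le b^*+1$ has $\cov(D)\le1-e^{r-\varepsilon-1}+2\varepsilon$. By \eqref{eq:no} and \eqref{eq:share}, each $c\in F$ then $(p+\varepsilon)$-defeats $D\cup D_c$.

Let $x$ be any seat vector, and let $S=\set{s\in B:x_s>0}$. If $|S|>b^*$, then any $(b^*+1)$-subset of $S$ is $(p+\varepsilon)$-defeated and holds more than $b^*$ seats. Otherwise, Part 3 of Lemma \ref{lem:frame} gives a party $c$ for which the $(p+\varepsilon)$-defeated set $S\cup D_c$ holds at least
\[
k-\ceil{\rho k}+1\ge k-\ceil{(r-\varepsilon)k}+1=b^*+1
\]
seats. In both cases, $x$ is not $(p+\varepsilon,r-\varepsilon)$-stable.
\end{proof}

\end{document}
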